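# The Price of Debiasing: On Subset Averaging and a Cube-Root Law for Variance

Claude

*Autonomous unpublished manuscript*

## Abstract

Jackknife variational inference (Nowozin, 2018) accepts more variance in return for less bias, on the ground that variance can be averaged away. For an estimator with $K$ samples and variance $V$, averaging independent copies takes order $KV$ samples. We determine the true cost for estimators whose expectation is bounded over all distributions on the sample space. Up to powers of $\log(KV)$, the worst-case number of samples needed for constant accuracy is
$$K\cdot\max_{k\ge2}\ \min\{V^{1/k},\,s^{1-2/k}\},\qquad s=\min\{K,\sqrt D\},$$
where $D\le\infty$ is the size of the sample space. Thus variance costs at most its cube root, and never more than a factor $K$. Averaging over overlapping subsets attains this bound without any smoothness assumption, and no other method improves on it. We also show that a generalized jackknife with bounded coefficients matches any such estimator from about $K^2$ samples, without knowing the estimator.

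## 1 Introduction

*Monte Carlo objectives* estimate a nonlinear functional $F(P)$ from independent samples $z_1,\dots,z_K\sim P$. The standard example is the log-evidence of a latent variable model,
$$F(P)=\log\mathbb E_P[w(z)],$$
where $P$ is the variational distribution and $w$ is the importance weight. Substituting the empirical distribution gives the importance-weighted autoencoder (IWAE) estimator of Burda et al. (2015), whose bias is typically of order $1/K$.

Nowozin (2018) cancels any prescribed number of bias terms with the generalized jackknife, at the risk of a larger variance. He argues that this trade is favourable because repetition reduces variance and leaves bias unchanged. He also proposes controlling the variance through the number of subsets on which the estimator is evaluated.

How expensive is it to remove the variance that debiasing creates? Repetition multiplies the number of samples by $V$. We show that this is far from optimal whenever the expectation of the estimator is bounded, as it is for any estimator of a bounded functional with uniformly small bias. Such an estimator cannot carry much variance in the main effects of single samples or in interactions of pairs. Its variance must sit in interactions of three or more samples, which overlapping subsets suppress much faster than repetition does. We find how much variance each order of interaction can carry, and this determines the price.

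## 2 Jackknife Variational Inference and Subset Averaging

For a subset $S$ of a pool $z_1,\dots,z_n$, let $P_S$ be its empirical distribution. Let $\bar F_j$ be the average of $F(P_S)$ over all subsets of size $j$. The *generalized jackknife* (Schucany et al., 1971) with subset sizes $n_0>\dots>n_m$ is
$$J=\sum_{i=0}^m c_i\bar F_{n_i},\qquad c_i=\prod_{l\ne i}\frac{n_i}{n_i-n_l}.\tag{1}$$
Jackknife variational inference is the case $n_i=n-i$ for the log-evidence. Our results cover any debiasing method through the following definition.

**Definition 1.** Let $V\ge1$. A *$(K,V)$-estimator* on a measurable space $\mathcal Z$ is a measurable $T:\mathcal Z^K\to\mathbb R$ such that, for every distribution $P$ on $\mathcal Z$,
$$|\mathbb E_P[T]|\le1,\qquad \mathbb V_P[T]\le V.$$

If $T$ has bias at most $\beta$ for $F$, then estimating $\mathbb E_P[T]$ within $\epsilon$ estimates $F(P)$ within $\beta+\epsilon$.

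The *subset average* $U_n$ is the mean of $T$ over all ordered $K$-tuples of distinct indices from the pool. It is the U-statistic of Hoeffding (1948). It has the same expectation as $T$, its variance is nonincreasing in $n$, and the classical bound is
$$\mathbb V[U_n]\le KV/n.\tag{2}$$
Using only $M$ independent random tuples adds at most $V/M$ to the variance. So $U_n$ can be approximated with as many evaluations of $T$ as repetition needs. The saving is in fresh samples, which are the expensive part in a variational autoencoder.

Throughout, $C$ and $c$ denote positive absolute constants that may change between occurrences.

## 3 The Price of Variance

Let $2\le D\le\infty$. Define $N_\epsilon(K,V,D)$ as the least $n$ with the following property: for every $(K,V)$-estimator $T$ on a space with at most $D$ points, some estimator using $n$ samples has root mean squared error at most $\epsilon$ for $\mathbb E_P[T]$, for all $P$. The value $D=\infty$ allows any measurable space. Put
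$$s=\min\{K,\sqrt D\},\qquad \Phi=\max_{k=2,3,\dots}\min\{V^{1/k},\,s^{1-2/k}\}.\tag{3}$$

**Theorem 1** (Price of variance)**.** *There is an absolute constant $\epsilon_0>0$ such that for all $K,V,D$ and $0<\epsilon\le\epsilon_0$,*
$$\frac{cK\Phi}{\log^{10}(3KV)}\ \le\ N_\epsilon(K,V,D)\ \le\ CK\left(\frac{L_\epsilon^4}{\epsilon^2}+\frac{L_\epsilon^8\,\Phi}{\epsilon^{2/3}}\right),\qquad L_\epsilon=\log\frac{3KV}{\epsilon}.$$
*The upper bound is attained by the subset average of $T$ clipped to $[-4V/\epsilon,4V/\epsilon]$.*

*Proof.* Clipping at level $B=4V/\epsilon$ does not increase the variance. It changes the expectation by at most $\mathbb E[T^2]/B\le\epsilon/2$. Half of the clipped statistic is therefore a $(K,V)$-estimator, and Theorem 2 below gives the upper bound. The lower bound is Theorem 3. □

We always have $\Phi\le V^{1/3}$, with equality when $V\le s$. We also have $\Phi\le s$, and $\Phi\ge cs$ once $V\ge s^{\log s}$. Between these regimes the price climbs a staircase. Its first steps, with $V=s^a$, are as follows.

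| $a$ | $[0,1]$ | $[1,\frac43]$ | $[\frac43,2]$ | $[2,\frac52]$ | $[\frac52,3]$ |
|---|---|---|---|---|---|
| $\Phi$ | $V^{1/3}$ | $s^{1/3}$ | $V^{1/4}$ | $s^{1/2}$ | $V^{1/5}$ |

For example, take $V=K^2$ on an arbitrary space. Repetition needs $K^3$ samples, whereas about $K^{3/2}$ are sufficient and, in the worst case, necessary.

## 4 Analysis of the Subset Average

The following bound replaces (2).

**Theorem 2** (Variance of $U_n$)**.** *Let $T$ be a $(K,V)$-estimator on a space with at most $D$ points. Suppose $|T|\le B$ with $B\ge1$, and let $L=\log(3KB)$. For every $P$ and $n\ge CL^8\Phi K$,*
$$\mathbb V_P[U_n]\le CL^4\frac Kn+\left(CL^8\Phi\frac Kn\right)^3.$$

*Proof.* See Appendix A. □

The proof splits the variance into contributions $v_k$ from interactions of order $k$. Subset averaging shrinks $v_k$ by a factor of about $(K/n)^k$. Up to logarithmic factors, we show that
$$v_1\lesssim1,\qquad v_2\lesssim1,\qquad v_k\lesssim s^{k-2}.$$
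The central step is the dimension-free bound on $v_2$. We perturb $P$ at random so that the covariance of the perturbation detects the pair interactions. A weighted resampling step keeps the perturbed measure nonnegative, and an extrapolation of jackknife type removes the effect of the resampling.

The evidence depends on a single mean, and for it the price is only polylogarithmic.

**Corollary 1** (Evidence estimation)**.** *Suppose the weights lie in $[w_-,w_+]\subset(0,\infty)$, and let $F$ be an affine function of $\log\mathbb E[w]$. If some $(K,V)$-estimator on this interval has bias at most $\beta$ for $F$, then for $0<\epsilon\le1$ and $n\ge CL_\epsilon^{10}K$ there is an $n$-sample estimator with bias at most $\beta+\epsilon$ and variance at most $CL_\epsilon^4K/n$.*

*Proof.* Round each weight at random to $w_-$ or $w_+$ so as to preserve its mean. This leaves $F$ unchanged and makes $D=2$, so $\Phi\le\sqrt2$. Clip as in Theorem 1 and apply Theorem 2. □

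## 5 Optimality of Subset Averaging

The next result applies to all estimators, including biased and computationally unbounded ones.

**Theorem 3** (Lower bound)**.** *For all $K,V,D$ there is a $(K,V)$-estimator $T$ on at most $D$ points such that estimating $\mathbb E_P[T]$ with root mean squared error $\epsilon_0$ for all $P$ requires at least $cK\Phi/\log^{10}(3KV)$ samples.*

*Proof.* See Appendix B. □

The hard estimator first tests whether $P$ is close to uniform. If so, it evaluates a random form of degree $k$ on the deviation from uniformity. The test keeps its expectation bounded, but the form is hard to estimate even on distributions that pass the test. Each $k\ge3$ gives one step of the staircase.

## 6 The Generalized Jackknife as a Black Box

Subset averaging requires knowing a good $T$. The jackknife requires only evaluations of $F$. With about $K^2$ samples, the two nearly coincide. In (1), choose
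$$n_0=n,\qquad n_i=\left\lfloor n_{i-1}\,\frac{1+(i-1)^2}{1+i^2}\right\rfloor,\quad i=1,\dots,m.\tag{4}$$

**Proposition 1** (The jackknife reproduces every good estimator)**.** *Suppose $|T|\le B$ and $|\mathbb E_P[T]-F(P)|\le\beta$ for all $P$. If $n\ge(1+m^2)(2K^2+m)$, then the sizes (4) give $\sum_i|c_i|<12$, and on every sample*
$$|J-U_n|\le12\,(\beta+3B\,2^{-m}).$$

*Proof.* See Appendix C. □

For comparison, the consecutive sizes $n_i=n-i$ give $\sum_i|c_i|\sim(2n)^m/m!$ at fixed $m$.

**Corollary 2.** *If some $(K,V)$-estimator has bias at most $\epsilon\le1$ for $F$, then the jackknife (4) with $m=\lceil CL_\epsilon\rceil$ and $n\ge C\epsilon^{-2}L_\epsilon^8K^2$ has root mean squared error at most $C\epsilon$.*

*Proof.* Apply Proposition 1 and Theorem 2 to the clipped estimator, and use $\Phi\le K$. □

When $D\ge K^2$ and $V\ge K^{\log K}$, Theorem 3 shows that at constant accuracy this sample size is optimal up to logarithms, even among methods that know $T$.

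## 7 Related Work

Burroni et al. (2023) use overlapping subsets to reduce variance in importance-weighted variational inference. Ritzwoller & Syrgkanis (2024) analyze U-statistics of growing order. The new ingredient here is that the range of $P\mapsto\mathbb E_P[T]$ constrains how variance is distributed over the orders of interaction.

Jiao & Han (2020) analyze the jackknife for arbitrary functions of a binomial parameter and show the importance of bounded coefficients. Zhou et al. (2021), Koltchinskii & Li (2023) and Chang & Kuchibhotla (2026) study high-dimensional debiasing through derivatives of the functional. Polynomial approximation estimators (Lepski et al., 1999; Wu & Yang, 2016) balance bias against variance for specific functionals.

The closest general results come from quantum query complexity. Zhandry (2012) uses polynomial dependence on the inverse subsample size, together with quadratically spaced nodes. Appendix C borrows both devices. His argument gives $O(K^3)$ samples at constant accuracy in our setting, and it underlies the cubic simulation theorem of Chailloux (2019). Huang et al. (2026) improve that simulation to quadratic for quantum algorithms, a hypothesis different from ours. To our knowledge, the best general bound previously available for $N_\epsilon(K,V,\infty)$ at fixed $\epsilon$ was $O(\min\{KV,K^3\})$.

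Our proofs also use length-squared sampling (Frieze et al., 2004), the iterated-gradient identity of Bakry & Émery (1985), the collision test of Goldreich & Ron (2000), and the second moment method for spiked tensors (Montanari et al., 2015; Perry et al., 2020).

## 8 Conclusion

Trading bias for variance is more favourable than the repetition argument suggests. For estimators with bounded expectation, the sample cost of variance is $\Phi\le\min\{V^{1/3},K,\sqrt D\}$ up to logarithms, and this is sharp.

The results have three limits. They require the expectation to be bounded over all distributions on the sample space. The logarithmic factors are not optimized, and they dominate when $K$ is small or $V$ is exponentially large. Finally, the hard instances are high-dimensional functionals, whereas the evidence itself is cheaper by Corollary 1.

## Appendix A: Proofs for the Subset Average

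### Poisson transforms

Let $\mathcal Z$ be finite and $B\ge1$. Call $f:\mathbb R_+^{\mathcal Z}\to\mathbb R$ a *$B$-transform* if $f(\nu)=\mathbb E[\tau(\eta)]$, where the $\eta_x\sim\mathrm{Poi}(\nu_x)$ are independent and $|\tau|\le B$. Such an $f$ extends to an entire function. Call it *tame* if also $|f|\le1$ on $\mathbb R_+^{\mathcal Z}$.

Differentiation, superposition and thinning of Poisson variables give these closure properties.

- The derivative $\partial_xf$ is a $2B$-transform, with kernel $\tau(\eta+e_x)-\tau(\eta)$.
- The maps $f(\nu_0+\cdot)$ for $\nu_0\ge0$, $f(\cdot/2)$, and $(\mu_i)\mapsto f(\sum_i\mu_ie_{x_i})$ are $B$-transforms.
- If $g$ is a $B'$-transform, then $f(\cdot/2)g(\cdot/2)$ is a $BB'$-transform.

For a $k$-tensor $A$, let $\|A\|_\nu^2=\sum\nu_{x_1}\cdots\nu_{x_k}A_{x_1\dots x_k}^2$. We write $|\cdot|$ for the Euclidean norm and take products and roots of vectors coordinatewise. The Fock space identity (Last & Penrose, 2017, Chapter 18) states that
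$$\mathbb E[\tau(\eta)^2]=\sum_{k\ge0}\|\nabla^kf(\nu)\|_\nu^2/k!.\tag{5}$$
Taylor expansion and Cauchy–Schwarz then give
$$|f(\nu+\sqrt\nu\,u)|\le Be^{|u|^2/2}\quad\text{for all }u.\tag{6}$$

### Extrapolation and first derivatives

**Lemma 1.** *Let $\varphi(t)=\sum_ja_jt^j$ have real coefficients with $|a_j|\le e^L$. Let $L,A\ge1$.*

*(i) If $|\varphi|\le A$ on $[0,t_0]$ with $0<t_0\le1/2$, then $|\varphi'(0)|\le CAL^2/t_0$.*

*(ii) If $|\varphi|\le A$ on $[1/(4L^2),1/2]$, then $|\varphi(0)|\le CA$.*

*Proof.* Truncating at degree $m=\lceil2L\rceil$ changes $\varphi$ by at most $1$ on $[0,1/2]$. Markov's inequality for polynomials gives $|\varphi'(0)|\le2m^2(A+1)/t_0$.

By Chebyshev's extremal inequality, a polynomial of degree $m$ bounded by $1$ on $[-1,1]$ is bounded by $e^{m\sqrt{2y}}$ at $-1-y$. After rescaling the interval in (ii), the origin corresponds to $y\le2/L^2$. □

**Lemma 2.** *For a tame $B$-transform, $L=\log(3B)$ and every $\nu\ge0$,*
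$$\|\nabla f(\nu)\|_\nu\le CL^2,\qquad|\partial_x\partial_yf(\nu)|\le C_1L^4,\qquad\|\nabla\partial_xf(\nu)\|_\nu\le C_1L^4.$$

*Proof.* For a unit vector $u\ge0$, the function $f(\nu+t\sqrt\nu u)$ is bounded by $1$ for $t\ge0$. Its Taylor coefficients are at most $B$ by (5). Lemma 1(i) and the splitting $u=u_+-u_-$ give the first bound.

The coefficients of $f(\nu+te_x)$ are at most $2^jB/j!\le2B$, so likewise $|\partial_xf|\le CL^2$. Thus $\partial_xf/(CL^2)$ is tame. Applying both estimates to it gives the other two bounds. □

### Second derivatives

In the next two lemmas, $f$ is a tame $B$-transform on $N$ sites, all $\mu_i$ are positive, and $A_k$ is the $k$-th derivative of $u\mapsto f(\mu+\sqrt\mu u)$ at $0$.

**Lemma 3.** *If $M\succeq0$, $\|M\|_F\le1$ and $M_{ii}\le\mu_i$ for all $i$, then $|\langle A_2,M\rangle|\le C\log^3(3BN)$.*

*Proof.* Let $\xi\sim\mathcal N(0,M)$ and $\varphi(t)=\mathbb E f(\mu+\sqrt{t\mu}\,\xi)$. By (5), $\|A_k\|_F\le B\sqrt{k!}$. For $t<1/2$, the Taylor series is dominated by the integrable function $\sqrt2Be^{t|\xi|^2}$. Termwise integration gives
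$$\varphi(t)=\sum_j t^j\,\frac{\langle A_{2j},M^{\otimes j}\rangle}{2^jj!}.$$
The coefficients are at most $B\sqrt{(2j)!}/(2^jj!)\le B$, and $\varphi'(0)=\langle A_2,M\rangle/2$.

Let $Q=\{u:|u_i|\le\sqrt{\mu_i}/2\text{ for all }i\}$ and $t\le t_0=1/(16\log(3BN))$. Then
$$\Pr(\sqrt t\,\xi\notin Q)\le2Ne^{-1/(8t)}\le1/(4B^2).$$
For $u\in Q$ we have $|f(\mu+\sqrt\mu u)|\le1$. For any other $u$, let $u'$ be its projection on $Q$. Applying (6) at $\mu+\sqrt\mu u'\ge\mu/2$ gives $|f(\mu+\sqrt\mu u)|\le Be^{|u-u'|^2}$.

The variable $Z=\operatorname{dist}(\sqrt t\xi,Q)$ is a $\sqrt t$-Lipschitz function of a standard Gaussian vector and has median $0$. Gaussian concentration gives $\Pr(Z>z)\le e^{-z^2/(2t)}\le e^{-8z^2}$, so $\mathbb Ee^{2Z^2}\le4/3$. By Cauchy–Schwarz, $|\varphi|\le2$ on $[0,t_0]$. Now apply Lemma 1(i). □

**Lemma 4.** *Let $w$ be a symmetric matrix with zero diagonal. Suppose $\rho\ge1$ and $\sum_jw_{ij}^2\min\{1,\mu_j/\mu_i\}\le\rho$ for all $i$. Then*
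$$\Big|\sum_{i,j}\mu_i\mu_jw_{ij}\,\partial_i\partial_jf(\mu)\Big|\le C\log^3(3BN)\,\big(\|w\|_\mu+\sqrt\rho\,(1+|\mu|)\big).$$

*Proof.* Order the sites so that $\mu$ is nondecreasing. Put $W_{ij}=\sqrt{\mu_i\mu_j}\,w_{ij}$ for $i<j$, and $W_{ij}=0$ otherwise. The left side is $|\langle A_2,W+W^\top\rangle|$. With $H=\operatorname{diag}(\mu)$, the hypothesis gives
$$(WH^{-1}W^\top)_{ii}\le\rho\mu_i,\qquad(W^\top W)_{jj}\le\rho\mu_j^2.$$
Define
$$R=(W^\top W)^{1/2},\qquad S=R+\sqrt\rho\,H,\qquad S'=WS^{-1}W^\top.$$
Since $R_{jj}^2\le(R^2)_{jj}$, we have $S_{jj}\le2\sqrt\rho\mu_j$. Since $S\succeq\sqrt\rho H$, we have $S'_{ii}\le\sqrt\rho\mu_i$.

Write $W=OR$ with $O$ orthogonal. From $S\succeq R$ we get $S'\preceq ORO^\top$, and hence $\|S'\|_F\le\|W\|_F$.

The matrices
$$M_\pm=(S\pm W)S^{-1}(S\pm W)^\top=S+S'\pm(W+W^\top)$$
satisfy $0\preceq M_\pm\preceq2(S+S')$. Their diagonal entries are therefore at most $6\sqrt\rho\mu_i$, and their Frobenius norms are at most $4\|w\|_\mu+2\sqrt\rho|\mu|$. Rescale both, apply Lemma 3, and subtract. □

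**Proposition 2** (Pair interactions)**.** *Let $f$ be a tame $B$-transform, let $\sum_x\nu_x\le\lambda$ with $\lambda\ge1$, and let $L=\log(3B\lambda)$. Then $\|\nabla^2f(\nu)\|_\nu\le CL^4$.*

*Proof.* Let $\sigma=\|\nabla^2f(\nu)\|_\nu$. We may assume $\sigma\ge C_1L^4$. Put
$$w=\nabla^2f(\nu)/\sigma,\qquad r_x=\sum_y\nu_yw_{xy}^2,\qquad h_x=r_x+1/\lambda.$$
Lemma 2 gives $|w_{xy}|\le1$ and $r_x\le1$. Also $\sum_x\nu_xr_x=1$. Hence $1/\lambda\le h_x\le2$ and $\sum_x\nu_xh_x\le2$.

*Resampling.* For $0<t\le1/2$, draw a Poisson process $x_1,\dots,x_N$ on $\mathcal Z$ with intensity $\nu_x/(th_x)$. Give point $i$ the mass $\mu_i=th_{x_i}$, and let $\hat\nu=\sum_i\mu_ie_{x_i}$. Define
$$\varphi(t)=\mathbb E\sum_{i\ne j}\mu_i\mu_j\,w_{x_ix_j}\,\partial_{x_i}\partial_{x_j}f(\hat\nu).$$
The Mecke formula (Last & Penrose, 2017, Chapter 4) evaluates the expectation of a sum over distinct points by integrating those points against the intensity and adding them to the process. It gives
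$$\varphi(t)=\sum_{x,y}\nu_x\nu_yw_{xy}\ \mathbb E\,\partial_x\partial_yf(\hat\nu+th_xe_x+th_ye_y).\tag{7}$$

*Analytic continuation.* Each expectation in (7) integrates a kernel bounded by $4B$ against a compound Poisson law. That law has clusters of $j\ge1$ points at $z$ with rate
$$\nu_ze^{-th_z}(th_z)^{j-1}/j!,$$
and extra single points at $x$ and $y$ with rates $th_x$ and $th_y$.

Denote all these rates by $\kappa_\alpha(t)$. They are entire in $t$, and $\kappa_\alpha(0)\ge0$. For complex $|t|\le1$,
$$\sum_\alpha|\kappa_\alpha(t)-\kappa_\alpha(0)|\le C\sum_z\nu_zh_z+4\le C.$$
The series defining a compound Poisson law with complex rates has total variation at most
$$\exp\sum_\alpha\big(|\kappa_\alpha(t)|-\operatorname{Re}\kappa_\alpha(t)\big)\le\exp\Big(2\sum_\alpha|\kappa_\alpha(t)-\kappa_\alpha(0)|\Big)\le C.$$
So $\varphi$ extends analytically to the unit disc with $|\varphi|\le CB\lambda^2$, and its Taylor coefficients are at most $e^{CL}$. At $t=0$ only single points remain, with rates $\nu_z$. Hence $\varphi(0)=\sigma$.

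*A bound on the real interval.* Let $c/L^2\le t\le1/2$. Treat the $N$ points as separate sites and apply Lemma 4, with zero on the diagonal and
$$\rho=\max\{1,\rho_1,\dots,\rho_N\},\qquad\rho_i=\sum_{j\ne i}w_{x_ix_j}^2\min\{1,h_{x_j}/h_{x_i}\}.$$
For a point at $x$, the summands of $\rho_i$ lie in $[0,1]$, and their total mean is at most $r_x/(th_x)\le1/t$. Also $\mathbb EN\le\lambda^2/t$. The Mecke formula and the Poisson exponential formula give
$$\mathbb E\sum_ie^{\rho_i}\le(\lambda^2/t)\,e^{2/t}.$$
By Jensen's inequality, $\mathbb E\rho\le CL^2$.

Next, the Mecke formula gives $\mathbb E\|w\|_\mu^2=1$. The Poisson sum $|\mu|^2$ has mean and variance at most $1$, so $\mathbb E|\mu|^4\le2$. Finally, $\mathbb EN\le e^{CL}$ implies $\mathbb E\log^{12}(3B(N+1))\le CL^{12}$.

Hölder's inequality with exponents $4,2,4$ now yields $|\varphi(t)|\le CL^4$. Lemma 1(ii) gives $\sigma=\varphi(0)\le CL^4$. □

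### Higher derivatives

**Proposition 3** (All interactions)**.** *In the setting of Proposition 2, let $s'=\min\{\lambda,\sqrt{|\mathcal Z|}\}$. For $k\ge2$,*
$$\|\nabla^kf(\nu)\|_\nu^2/k!\le(CkL)^{4k}\,(s')^{k-2}.$$

*Proof.* Fix $\omega=\nu/k$. Let $\Delta=\sum_x\omega_x\partial_x^2$, an operator with constant coefficients, and let $\Omega_j=\{\nu':\nu'\ge j\omega\}$. For $i+j\le k$, put
$$\Gamma_{i,j}=\|\nabla^j\Delta^if\|_\omega^2.$$
By the closure properties, if $g$ is one of the functions $\Delta^if$ or $\Gamma_{i,j}$, then $g(\cdot/2)$ is an $e^\ell$-transform with $\ell=CkL$.

Suppose such a $g$ satisfies $|g|\le X$ on $\Omega_j$, with $X\ge1$. For $\nu'\in\Omega_{j+1}$, the function $y\mapsto g(\nu'-\omega+y/2)/X$ is tame. Proposition 2 and Lemma 2 at $y=2\omega$ give, on $\Omega_{j+1}$,
$$\|\nabla^2g\|_\omega\le C_2\ell^4X,\qquad|\Delta g|\le AX,\qquad A:=C_2\ell^4s',\tag{8}$$
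with an absolute constant $C_2\ge1$. For the second bound we used
$$|\Delta g|\le\min\big\{\lambda\max_x|\partial_x^2g|,\ \sqrt{|\mathcal Z|}\,\|\nabla^2g\|_\omega\big\}.$$

Iterating (8) gives $|\Delta^if|\le A^i$ on $\Omega_i$. We claim that for $j\ge2$ and $i+j\le k$,
$$\Gamma_{i,j}\le X_{i,j}:=C_2^2\ell^8A^{2i}(2A)^{j-2}\quad\text{on }\Omega_{i+j}.$$
The case $j=2$ follows from (8). For the inductive step, the product rule gives
$$\Gamma_{i,j+1}=\tfrac12\Delta\Gamma_{i,j}-\langle\nabla^j\Delta^if,\nabla^j\Delta^{i+1}f\rangle_\omega.$$
On $\Omega_{i+j+1}$, this is at most $\frac12AX_{i,j}+\sqrt{X_{i,j}X_{i+1,j}}\le2AX_{i,j}$, which proves the claim.

Take $i=0$ and $j=k$, and note that $\nu\in\Omega_k$. Passing from $\|\cdot\|_\omega^2$ to $\|\cdot\|_\nu^2/k!$ costs a factor $k^k/k!\le e^k$. □

### Proof of Theorem 2

Fix $P$. We may assume that $\mathcal Z$ is finite. To see this, replace $T$ by its conditional expectation under $P$ given the cells of a finite partition, discarding null cells. This preserves the bound $B$ and the variance bound at $P$, which is the only variance bound we use. Every expectation of the new statistic is an expectation of $T$ under a mixture of the cell-conditional laws, so it remains bounded by $1$. Along suitable refining partitions the statistics converge to $T$ in $L^2(P^K)$, and the variances of their subset averages converge.

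For a Poisson sample $\eta$, let $\tau(\eta)$ be the subset average of $T$ if $\eta$ has at least $K$ points, and $0$ otherwise. Its transform $f$ is an expectation of $T$ multiplied by a probability, so $f$ is tame.

Put $\nu=2KP$ and $v_k=\|\nabla^kf(\nu)\|_\nu^2/k!$. By (5), $\sum_kv_k\le\min\{V+1,B^2\}$. Lemma 2 and Proposition 2 give $v_1\le CL^4$ and $v_2\le CL^8$. For $3\le k\le L$, Proposition 3 gives
$$v_k\le\min\{2V,(CL^8)^ks^{k-2}\}\le(CL^8\Phi)^k.$$
The last bound also holds for $k>L$, because then $v_k\le B^2\le e^{2k}$.

Let $r=n/(8K)\ge1$. Draw a Poisson sample with intensity $r\nu$, and call its size $N$. Thin it with retention probability $1/r$ to obtain $\eta$. The conditional expectation of $\tau(\eta)$ given the larger sample is $\pi_NU_N$, where $\pi_N=\Pr(\mathrm{Bin}(N,1/r)\ge K)$. Its transform is $f(\cdot/r)$, so (5) gives
$$\sum_{k\ge1}v_kr^{-k}=\mathbb V[\pi_NU_N]\ge\mathbb E\big[\pi_N^2\mathbf 1_{N\le n}\big]\,\mathbb V[U_n].$$
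The inequality follows by conditioning on $N$ and using the monotonicity of $\mathbb V[U_N]$.

Now $\mathbb E\pi_N=\Pr(\mathrm{Poi}(2K)\ge K)\ge1/2$, and $\Pr(N>n)\le1/4$. Hence $\mathbb E[\pi_N^2\mathbf 1_{N\le n}]\ge1/16$, and
$$\mathbb V[U_n]\le16\sum_{k\ge1}v_k(8K/n)^k.$$
Summing this series proves the theorem. □

## Appendix B: Proof of the Lower Bound

Let $L=\log(3KV)$, and let $C_0$ be a large absolute constant.

First suppose $\Phi\le C_0L^{10}$. Take $T=\max_iz_i$ on $\{0,1\}$. Its expectations under Bernoulli parameters $0$ and $1/K$ differ by at least $1-1/e$. For $n\le K/2$, the two sample laws are within total variation $1/2$. The two-point argument then gives a root mean squared error above $0.1$, which proves this case.

From now on $\Phi>C_0L^{10}$. Since $\Phi\le K$, the number $L$ is large. We write $o(1)$ for quantities that tend to zero uniformly as $C_0\to\infty$.

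### Parameters

Let $k$ attain the maximum in (3). Then $3\le k\le L$. Put $d=\lfloor\Phi^{2k/(k-2)}L^{-10}\rfloor$, so that
$$L^{10}\le d\le s^2L^{-10},\qquad d^{k/2-1}\le VL^{-5(k-2)},\qquad d^{1/2-1/k}\ge\Phi/(2L^5).\tag{9}$$
We use an alphabet of $D_0=4d\le D$ letters.

Let $R$ be the least odd integer above $32L^2$. From the $K$ samples form $R+k$ disjoint batches of size $b=\lfloor K/(R+k)\rfloor\ge cK/L^2$. Put
$$\gamma=\sqrt{D_0}/b,\qquad\delta^2=1024k^2\gamma,\qquad\Lambda=\sqrt{D_0\log(9k)}.$$
By (9), $\delta^2\le C/L\le1/8$.

For a distribution $P$, let $\theta=\sqrt{D_0}(P-\mathrm{unif})$ and $\chi=|\theta|$. Then $|P|^2=(1+\chi^2)/D_0$ and $\|P\|_\infty\le(1+\chi)/\sqrt{D_0}$.

### A test of uniformity

On one batch, let $X$ be $D_0$ times the fraction of colliding pairs, minus $1$. Then $\mathbb EX=\chi^2$. We have
$$\mathbb V_{z\sim P}[P(z)]\le\sum_zP(z)\big(P(z)-1/D_0\big)^2\le\|P\|_\infty\chi^2/D_0.$$
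With $y=\max\{\chi,\delta\}$, the variance formula for U-statistics of order two gives
$$\mathbb V[X]\le4\gamma(1+\chi)\chi^2+4\gamma^2(1+\chi^2)\le y^4/(64k^2).$$
So $|X-\chi^2|\le y^2/(4k)$ with probability at least $3/4$.

*Accept* if the median of $X$ over the first $R$ batches is at most $\delta^2(1+\frac1{2k})$. By Hoeffding's inequality, the acceptance probability is at least $1/2$ if $\chi\le\delta$. It is at most $e^{-R/8}\le e^{-4L^2}$ if $\chi^2\ge\delta^2(1+1/k)$.

### The estimator

Call a $k$-linear form $G$ on $\mathbb R^{D_0}$ *good* if its entries are at most $4L$ in absolute value and, for all unit vectors,
$$|G(v,\dots,v)|\le5\Lambda,\qquad|G(v_1,\dots,v_k)|\le5\sqrt k\,\Lambda.$$
Let $\hat\theta_1,\dots,\hat\theta_k$ be the empirical versions of $\theta$ on the remaining batches. Define
$$T_G=\mathbf 1_{\rm accept}\,\frac{G(\hat\theta_1,\dots,\hat\theta_k)}{10\Lambda\delta^k},\qquad\text{so that}\qquad\mathbb E_P[T_G]=\Pr(\text{accept})\,\frac{G(\theta,\dots,\theta)}{10\Lambda\delta^k}.$$

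**Lemma 5.** *If $G$ is good, then $T_G$ is a $(K,V)$-estimator.*

*Proof.* Since $|\hat\theta_j|^2\le D_0$ and $D_0/\delta^2\le K^2$, we have $|T_G|\le\sqrt kK^k\le e^{2L^2}$. If $\chi^2\ge\delta^2(1+1/k)$, it follows that $\mathbb E[T_G^2]\le1$.

Otherwise $|\mathbb E[T_G]|\le\sqrt e/2\le1$, and it remains to bound the second moment. We have
$$\mathbb E[\hat\theta_j\hat\theta_j^\top]\preceq\theta\theta^\top+\frac{D_0}b\operatorname{diag}(P)\preceq\delta^2\big(2vv^\top+\sqrt{D_0}\operatorname{diag}(P)\big)$$
for a unit vector $v$. Taking the $k$-th tensor power gives
$$\mathbb E\,G(\hat\theta_1,\dots,\hat\theta_k)^2\le\delta^{2k}\sum_{I\subseteq[k]}2^{|I|}D_0^{(k-|I|)/2}S_I.$$
Here $S_I$ is the mean square of $G$ with $v$ in the slots of $I$ and independent basis vectors $e_z$, $z\sim P$, in the other slots.

In every case $S_I\le CL^2D_0^{|I|/2}$:

- For $I=\emptyset$, use the bound on the entries.
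- For $|I|\ge2$, use $S_I\le25k\Lambda^2$.
- For $|I|=1$, fix all random slots but one and sum over the remaining one. This gives $S_I\le25k\Lambda^2\|P\|_\infty$.

Hence $\mathbb E[T_G^2]\le CL^2\,3^kD_0^{k/2-1}$, which is at most $V$ by (9). □

### A planted instance

Label the letters by $(i,l)$ with $1\le i\le d$ and $0\le l\le3$. For independent uniform angles $\omega_i$, put
$$P_\omega(i,l)=\big(1+\sqrt2\,\delta\cos(\omega_i-l\pi/2)\big)/D_0.$$
Then $\theta=\delta v_\omega$ for a unit vector $v_\omega$ with entries at most $\sqrt{2/D_0}$ in absolute value. Moreover,
$$\langle v_\omega,v_{\omega'}\rangle=\frac1d\sum_i\cos(\omega_i-\omega_i').$$

Independently, let $\sigma$ be a uniform sign and let $W$ be a tensor with independent standard Gaussian entries. Set
$$G=W+\sigma\alpha\,v_\omega^{\otimes k},\qquad\alpha^2=c_1d\log(9k)/44,$$
where $c_1\in(0,1]$ is the absolute constant in (11) below. Thus $\alpha=c_2\Lambda$ for an absolute constant $c_2\le1$.

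The form $G$ is good with probability $1-o(1)$. Indeed, take a $1/(4k)$-net of the sphere with at most $(9k)^{D_0}$ points. On great circles, $W(v,\dots,v)$ is a trigonometric polynomial of degree at most $k$. By Bernstein's inequality, its supremum in absolute value is at most twice its maximum on the net. For $W(v_1,\dots,v_k)$ the same follows by changing one slot at a time.

Gaussian union bounds now bound these two suprema by $4\Lambda$ and $4\sqrt k\Lambda$, and the entries of $W$ by $3L$. The planted term adds at most $\Lambda$ to each supremum and at most $1$ to each entry.

Also $|W(v_\omega,\dots,v_\omega)|\le\alpha/2$ with probability $1-o(1)$. On this event,
$$\sigma\,\mathbb E_{P_\omega}[T_G]\ge c_2/40.\tag{10}$$

Put $a=d^{-1/k}/L$ and $n'=ad/\delta^2$. By (9), $n'\ge cK\Phi/L^{10}$. Let $Y$ consist of independent Poisson counts with means $n'P_\omega(i,l)$.

**Lemma 6.** *The laws of $(G,Y)$ given $\sigma=1$ and given $\sigma=-1$ have total variation distance $o(1)$.*

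*Proof.* The law of $Y$ does not depend on $\sigma$. Given $Y$, let $\omega,\omega'$ be independent posterior draws, and put $\rho=\langle v_\omega,v_{\omega'}\rangle$.

Given $Y$ and $\sigma=\pm1$, the density of $G$ relative to $W$ is
$$\mathcal L_\pm=\mathbb E_{\omega\mid Y}\exp\big(\pm\alpha G(v_\omega,\dots,v_\omega)-\alpha^2/2\big).$$
Gaussian integration gives $\mathbb E_W(\mathcal L_+-\mathcal L_-)^2=4\,\mathbb E[\sinh(\alpha^2\rho^k)\mid Y]$. By Cauchy–Schwarz, it suffices to show that $\mathbb E\sinh(\alpha^2|\rho|^k)=o(1)$.

*The law of the overlap.* After averaging over $Y$, the pairs $(\omega_i,\omega_i')$ are independent and identically distributed. Let $\ell_\omega$ be the likelihood ratio of one block of four counts relative to equal means $n'/D_0$, and let $\bar\ell$ be its prior average. The density of a pair relative to the uniform law is $\mathbb E_0[\ell_\omega\ell_{\omega'}/\bar\ell]$.

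By Jensen's inequality, this density is at most the average over $\omega''$ of
$$\mathbb E_0\Big[\frac{\ell_\omega\ell_{\omega'}}{\ell_{\omega''}}\Big]=\exp\sum_{l=0}^3\frac{(\lambda_l-\lambda_l'')(\lambda_l'-\lambda_l'')}{\lambda_l''}\le e^{16a},$$
where $\lambda,\lambda',\lambda''$ are the corresponding Poisson means. In particular, the density is at most $2$, and $|\mathbb E\cos(\omega_i-\omega_i')|\le e^{16a}-1\le32a$.

Hoeffding's inequality gives $\Pr(|\rho|\ge y)\le2e^{-dy^2/8}$ for $y\ge64a$. The density bound gives $\mathbb Ee^{u(\pm\cos(\omega_i-\omega_i')-1)}\le2u^{-1/2}$ for $u>0$. Chernoff's bound with $u=1/(1-y)$ then gives $\Pr(|\rho|\ge y)\le2(2e\sqrt{1-y})^d$.

Use the second tail bound when $1-y\le(2e)^{-4}$, and the first otherwise. For an absolute constant $c_1\in(0,1]$, we obtain
$$\Pr(|\rho|\ge y)\le2(1-y^2)^{c_1d}\qquad(64a\le y<1).\tag{11}$$

*An elementary inequality.* For $k\ge3$ and $0\le y<1$,
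$$y^k\log(9k)\le11\log\frac1{1-y^2}.\tag{12}$$
For $y\le1/2$, the left side is at most $2y^2$. For $y>1/2$, put $x=1-y^2$. The left side is then at most
$$\log(1/x)+e^{-kx/2}\log_+(9kx)\le\log(1/x)+2.5,$$
and $\log(1/x)>1/4$. This proves (12).

*The second moment.* If $|\rho|\le64a$, then $\alpha^2|\rho|^k\le\log(9k)(64/L)^k=o(1)$.

For the remaining range, let $\Xi=(1-\rho^2)^{-c_1d}$, and let $x_0$ be its value at $\rho=64a$. By (12), $e^{\alpha^2|\rho|^k}\le\Xi^{1/4}$. By (11), $\Pr(\Xi\ge x)\le2/x$ for $x\ge x_0$. This range therefore contributes at most $Cx_0^{-3/4}$. That is $o(1)$, because $\log x_0\ge c_1da^2\ge c_1d^{1/3}/L^2\ge c_1L$. □

### Proof of Theorem 3

Let $\epsilon_0=c_2/200$ and $n=\lfloor n'/2\rfloor$. Suppose that for every good $G$, some $n$-sample estimator of $\mathbb E_P[T_G]$ has root mean squared error at most $\epsilon_0$ for all $P$.

With probability $1-o(1)$, the counts $Y$ contain at least $n$ observations. Apply the estimator for $G$ to $n$ of them, chosen at random. By (10) and Chebyshev's inequality, its sign differs from $\sigma$ with probability at most $1/25$, apart from exceptional events of total probability $o(1)$.

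Conditionally on each $G$, the Bayes test does at least as well. Its overall error is thus at most $1/25+o(1)$. Lemma 6 shows that this error is $1/2-o(1)$, a contradiction. So some good $G$ admits no such estimator, and Lemma 5 completes the proof. □

## Appendix C: Proof of Proposition 1

### The coefficients

Put $t_i=1+i^2$. From (4), $n_it_i>n_{i-1}t_{i-1}-t_i$. Hence $n_it_i\ge n-mt_m$, and every $n_i$ is at least $2K^2$.

Also $n_{i-1}/n_i\ge t_i/t_{i-1}$. Each $|c_i|$ decreases when these consecutive ratios increase. Therefore
$$|c_i|\le\prod_{l\ne i}\frac{1+l^2}{|l^2-i^2|}.$$
The denominator equals $(m!)^2$ for $i=0$. For $i\ge1$ it equals $(m-i)!(m+i)!/2\ge(m!)^2/2$. Since $\prod_{l\ge1}(1+l^{-2})=\sinh(\pi)/\pi$,
$$\sum_i|c_i|\le\frac{\sinh\pi}\pi\sum_{i\in\mathbb Z}\frac1{1+i^2}=\cosh\pi<12.$$

### The comparison with $U_n$

Fix the sample. Let $p(P)=\mathbb E_P[T]$, and let $\bar p_j$ be the average of $p(P_S)$ over $|S|=j$. Let $A_r$ be the average of $T$ over index tuples with exactly $r$ distinct entries, so that $|A_r|\le B$ and $A_K=U_n$.

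Counting tuples gives $\bar p_j=h(1/j)$, where
$$h(t)=\sum_{r=1}^KS(K,r)\,A_r\,t^{K-r}\prod_{i=1}^{r-1}(1-it)$$
and $S(K,r)$ is a Stirling number of the second kind. In particular, $h(0)=U_n$.

A partition into $K-i$ blocks is determined by a spanning forest with $i$ edges, so $S(K,K-i)\le(K^2/2)^i/i!$. It follows that $|h(t)|\le Be^{K^2|t|}$ for complex $t$. By Cauchy's estimate on $|t|=K^{-2}$, the function $h$ is within $eB2^{-m}$ of its Taylor polynomial of degree $m$ on $[0,1/(2K^2)]$.

The $c_i$ are the Lagrange weights for extrapolating from the nodes $1/n_i$ to $0$. They are exact on that Taylor polynomial, so
$$\Big|\sum_ic_i\bar p_{n_i}-U_n\Big|\le12eB2^{-m}.$$
Finally, $|\bar F_j-\bar p_j|\le\beta$ for every $j$, which adds at most $12\beta$. □
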